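# Distributed Statistical Min-Max Learning Needs Fresh Samples or Exponentially Many Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust extra-gradient method of Adibi, Mitra, Pappas and Hassani withstands Byzantine agents once the number of agents is logarithmic in the dimension $d$. However, it draws new samples in every iteration. We show that no efficient protocol can replace new samples by reused ones. Suppose the agents hold $N$ samples in total and may evaluate each of them at any point. If $N$ and the inverse noise level are at most a small power of $d$, then every protocol making at most $\exp(d^{1/10})$ gradient evaluations has primal-dual gap $\Omega(LD^2/N)$ on some bilinear game. For small noise, a single pass over the data already attains this order. We also prove an analogous bound for strongly convex-strongly concave games. The obstruction is computational: with $\exp(\tilde O(d))$ evaluations, polylogarithmically many agents holding one sample each recover the original guarantee up to logarithmic factors. The lower bound rests on a Gaussian fingerprinting code that obeys a maximum principle.

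## I. Introduction

This paper concerns the stochastic saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\qquad f(x,y)=\mathbb E_{\xi\sim\mathcal D}[F(x,y;\xi)]. \tag{1}$$

The sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ are convex and compact, with diameter at most $D$. The population function $f$ is convex-concave and $L$-smooth. The individual losses need not be, and their gradients have noise level $\sigma$. The samples are drawn by $M$ agents, a fraction $\alpha$ of which may be Byzantine.

Adibi, Mitra, Pappas and Hassani [1] introduced this setting and the Robust Distributed Extra-Gradient algorithm (RDEG). For $\alpha<1/16$ and $M\gtrsim\log(dT)$, they bound its primal-dual gap after $T$ iterations by

$$O\Big(\frac{LD^2}{T}\Big)+\tilde O\Big(\sigma D\Big(\sqrt\alpha+\frac1{\sqrt M}\Big)\Big). \tag{2}$$

They point out that their condition on $M$ is much milder than the condition $M\gtrsim d$ arising from the covering argument of Yin et al. [2]. The two works use data differently, though. In [2] each agent keeps a fixed data set, while in RDEG each agent consumes $2T$ new samples.

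**Objective.** The second term of (2) is the error of robust mean estimation from *one* sample per agent. We therefore ask whether (2) can be achieved, still with about $\log d$ agents, when each agent draws a few samples and reuses them.

**Challenges.** Classical lower bounds count gradient evaluations and require the dimension to exceed that count. They cannot go further for bilinear games, which are determined by $2d+1$ exact gradients. We need a sample to stop being useful even if it is evaluated exponentially often.

A natural plan is to make each sample fail at points computed with its help. This faces two obstacles. First, a protocol can cross-fit, evaluating each sample only at points built from the others. Second, it can locate the boundary of the failure region by binary search and then step around it, as in the sensitivity attack on watermarks [14].

**Contributions.**

- *Lower bounds.* In polynomial dimension, subexponentially many evaluations of $N$ samples leave a gap of $LD^2/(8N)$ (Theorem 1). For strongly convex-strongly concave (SC-SC) games with condition number $\kappa$, they leave a squared distance of $\Omega(D^2e^{-2N/\kappa})$ (Theorem 2). Both bounds hold in the coordinate-wise noise model of [1] and use no complexity assumption.
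- *Technique.* We construct noisy copies of a vector, indexed by sets of samples. For any point a protocol can find that is correlated with the vector, the best-matching copy is indexed by samples the protocol owns. This removes both obstacles.
- *A statistical-computational gap.* With exponentially many evaluations, one sample per agent does give (2), up to logarithmic factors (Theorem 3). Bounding the number of evaluations raises the required number of agents from $\mathrm{polylog}(d)$ to $d^{\Omega(1)}$ (Corollary 1).

**Related Work.**

- *Robust and stochastic min-max learning.* Tupitsa et al. [3] strengthen [1] in several directions, again using fresh samples. Without adversaries, one pass of stochastic mirror-prox has expected gap $O(LD^2/N+\sigma D/\sqrt N)$ [4].
- *Oracle lower bounds.* Our population games are the standard bilinear chains, as in [5], [6]. The bounds there decay with the number of evaluations, whereas ours decay only with the number of samples. Exponential lower bounds based on concentration of measure are known for convex optimization with erroneous function values [16].
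- *Sample reuse.* For convex individual losses, Foster et al. [7] show that reuse makes the sample complexity of stationarity only logarithmic in the smoothness. They ask whether convexity of the individual losses can be dropped. Other benefits of reuse are shown in [8], [9].
- *Fingerprinting.* Fingerprinting codes [10] underlie the lower bounds for adaptive data analysis [11], [12]. The closest work we know is by Livni [13], who uses them to show that the gradients requested by gradient descent are hard to estimate. In those works the estimator must answer queries posed to it. Here the protocol chooses its own queries and can probe the tracing rule. Our maximum principle is a form of Tropp's exact recovery condition [15].

## II. Problem Formulation

Write $z=[x;y]$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The primal-dual gap is
$$\phi(z)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y).$$
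We keep the assumptions of [1].

**Assumption 1.** The function $f$ is convex-concave. Between $(x,y)$ and $(x',y')$, each of $\nabla_xf$ and $\nabla_yf$ changes in norm by at most $L(\|x-x'\|+\|y-y'\|)$.

**Assumption 2.** For every $z\in\mathcal Z$, $\mathbb E\nabla F(z;\xi)=\nabla f(z)$. The $i$-th coordinates of $\nabla_xF(z;\xi)$ and $\nabla_yF(z;\xi)$ have variances at most $\sigma_x^2(i)$ and $\sigma_y^2(i)$. These bounds do not depend on $z$, and $\sum_i\sigma_x^2(i)$ and $\sum_i\sigma_y^2(i)$ are at most $\sigma^2$.

A fixed set of at most $\alpha M$ agents is Byzantine. These agents know the instance and the entire past, may collude, and may send arbitrary messages. As in the analysis of [1], they do not know randomness that has yet to be drawn.

In an *$(s,Q)$-protocol*, each agent draws at most $s$ independent samples, at times the protocol chooses. In a *call*, an agent picks one of its samples $\xi$ and a point $z\in\mathcal Z$, and receives $F(z;\xi)$ and $\nabla F(z;\xi)$. Calls are the only access to $F$, and at most $Q$ are made in total. Communication, randomization and all other computation are unrestricted. The server outputs a point $\hat z\in\mathcal Z$.

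Thus RDEG is a $(2T,2MT)$-protocol. We write $N=Ms$.

**Problem 1.** How small can an $(s,Q)$-protocol make $\phi(\hat z)$ when $Q$ is much larger than $N$?

## III. The Hard Instance

Replacing $F(z;\xi)$ by $(LD^2/8)F(2z/D;\xi)$ turns an instance with $L=D=2$ into a general one, and multiplies the noise level by $LD/4$. We therefore take $L=2$ and let $\mathcal X,\mathcal Y$ be unit balls. Given a large integer $R\ge4N$, set

$$U=2^R,\quad \gamma=R^{-4},\quad \rho=R^{-20},\quad \epsilon=R^{-21},\quad \theta=R^{-22},\quad \eta=\frac{\theta\gamma}4,\quad \Lambda=\frac{8\rho}{\eta}.$$

Note that $\Lambda\sqrt\rho=32\gamma$.

**The game.** Let $k=\lfloor d/N\rfloor$. Split $y$ into blocks $z_1,z_3,\dots,z_{2N-1}$ and $x$ into blocks $z_2,z_4,\dots,z_{2N}$, all in $\mathbb R^k$. Leftover coordinates belong to no block. For unit vectors $v_j$ defined below, put $a_j=\langle z_j,v_j\rangle$. Given constants $a_0\in(0,3]$ and $\mu\in[0,2]$, let

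$$f(z)=\frac\mu2(\|x\|^2-\|y\|^2)+\sum_{j=0}^{2N-1}(-1)^{j+1}a_ja_{j+1}. \tag{3}$$

The sum equals $\sum_{i=1}^Na_{2i-1}(a_{2i}-a_{2i-2})$. Its coupling matrix has norm at most 2, so Assumption 1 holds.

**The code.** For integers $m\ge0$, define

$$K(m)=\prod_{i=1}^m\frac{i}{i+\epsilon}=\epsilon\int_0^1t^m(1-t)^{\epsilon-1}\,dt. \tag{4}$$

For sets $A,A'\subseteq[U]$ of equal size, $t^{|A\setminus A'|}=\prod_{u\in[U]}(\sqrt t)^{\mathbf 1\{u\in A\triangle A'\}}$ is a product of positive semidefinite kernels. Hence $K(|A\setminus A'|)$ is positive semidefinite.

For each *level* $j\in[2N]$, draw jointly Gaussian centered vectors $w_A\in\mathbb R^k$, indexed by the $j$-subsets of $[U]$, with

$$\mathbb E[w_Aw_{A'}^\top]=K(|A\setminus A'|)\,I/k.$$

Different levels are independent. We call the vectors $w_A$ *copies*, and set

$$v_j=\frac{w_{[j]}}{\|w_{[j]}\|},\qquad h_j(u)=\max_{|A|=j}\langle u,w_A\rangle.$$

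All copies of level $j$ will be close to $v_j$.

**The losses.** A typical sample is a label $\xi\in[U]$. Informally, if block $j$ of a query best matches $w_A$, the sample uses $w_{A\cup\{\xi\}}$ to access level $j+1$. It refuses if $\xi\in A$. Refusal is rare at any fixed point, but reaching level $j$ takes $j$ distinct labels.

Fix $\xi$ and adjacent levels $j$ and $l=j\pm1$. Define a family $\mathcal A$ of $j$-sets and a map $A\mapsto A^\to$ as follows.

- If $l=j+1$, then $\mathcal A$ consists of the $j$-sets avoiding $\xi$, and $A^\to=A\cup\{\xi\}$.
- If $l=j-1$, then $\mathcal A$ consists of all $j$-sets, and $A^\to=A\setminus\{\max A\}$.

With $\bar h(u)=\max_{A\in\mathcal A}\langle u,w_A\rangle$, define a gate $\chi$, a proxy $\pi$ for $\langle u',v_l\rangle$, and a term $\Gamma_{j,l}$:

$$\begin{aligned}
\chi(u)&=\big(1-(h_j(u)-\bar h(u))/\eta\big)_+,\\
\pi(u,u')&=\max_{A\in\mathcal A,\ |A'|=l}\Big\{\langle u'+4w_{A^\to},w_{A'}\rangle-4-\Lambda\big(\bar h(u)-\langle u,w_A\rangle\big)\Big\},\\
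\Gamma_{j,l}(u,u')&=(h_j(u)-\gamma)_+\,\chi(u)\,\pi(u,u').
\end{aligned}$$

Let $\psi_j(u)=(h_j(u)-\gamma)_+-(h_j(-u)-\gamma)_+$. For $1\le j<2N$, our substitute for $a_ja_{j+1}$ is

$$\Psi_j=\sum_{\varsigma=\pm1}\varsigma\big[\Gamma_{j,j+1}(\varsigma z_j,z_{j+1})+\Gamma_{j+1,j}(\varsigma z_{j+1},z_j)\big]-\psi_j(z_j)\psi_{j+1}(z_{j+1}).$$

For $j=0$, put $\Psi_0=a_0\langle z_1,w_{\{\xi\}}\rangle$.

Let $F_0(\cdot;\xi)$ be (3) with each $a_ja_{j+1}$ replaced by $\Psi_j$. Let $F(\cdot;\xi)$ be its convolution with a smooth symmetric probability density supported in the ball of radius $\eta/20$.

One rare sample $\star$ removes the bias. Let $\bar F$ be the average of $F(\cdot;\xi)$ over $[U]$, let $\delta=1/(20N)$, and set

$$F(\cdot;\star)=f+\frac{1-\delta}{\delta}(f-\bar F).$$

Under $\mathcal D$, a sample is $\star$ with probability $\delta$ and is otherwise uniform on $[U]$. Then $\mathbb EF=f$ exactly, and every loss is $C^\infty$.

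## IV. Limits of Sample Reuse

The proofs of the results below are in Section V.

**Theorem 1.** *There is a universal constant $R_0$ with the following property. Let $R\ge\max\{R_0,4N,LD/\sigma\}$ be an integer, and suppose that*

$$d\ge R^{60},\qquad Q\le\exp(d/R^{54}).$$

*For every $(s,Q)$-protocol there is a bilinear game on Euclidean balls, satisfying Assumptions 1 and 2 and $\|\nabla f\|\le LD$ on $\mathcal Z$, such that with probability at least $1/3$,*

$$\phi(\hat z)\ge\frac{LD^2}{8N}.$$

*This holds even if every agent follows the protocol.*

**Discussion.** For $\alpha=0$ and $\sigma\le LD/\sqrt N$, the bound is matched up to a constant by one pass of mirror-prox [4], which makes $N$ calls. Raising the number of calls from $N$ to $\exp(d^{1/10})$ therefore gains at most a constant factor.

The term $LD^2/T$ in (2) looks like an optimization error that further iterations would remove. Theorem 1 shows that, in this regime, it also requires $\Omega(T)$ distinct samples.

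The same is true of the linear rate that [1] proves for SC-SC games.

**Theorem 2.** *Under the conditions of Theorem 1, let $0<\mu\le L$ and $\kappa=L/\mu$. For every $(s,Q)$-protocol there is a quadratic $\mu$-SC-SC game satisfying Assumptions 1 and 2, with saddle point $z^*$, such that with probability at least $1/3$,*

$$\|\hat z-z^*\|^2\ge\frac{D^2}{72}\,e^{-2N/\kappa}.$$

Our next result shows that the restriction on $Q$ in Theorem 1 is necessary.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\|\nabla f\|\le LD$ on $\mathcal Z$. Let $d,T\ge3$, $\alpha<1/16$, and*

$$M\ge M_0:=C\log d\,\log T\,\log(T\log d),$$

*where $C$ is a universal constant. There is a $(1,Q)$-protocol with $Q=M\exp(O(d\log(T\log d)))$ such that, with probability at least $1-1/T$,*

$$\phi(\hat z)\le O\Big(\frac{LD^2}T\Big)+O(\log^2d\,\log T)\,\sigma D\Big(\sqrt\alpha+\sqrt{\frac{M_0}{M}}\Big).$$

**Corollary 1.** *Let $d$ be large, let $T$ be an integer with $\log^3d\le T\le d^{1/120}$, and let $\sigma=LD/T^2$. On the instances of Theorem 3, consider achieving $\phi(\hat z)<LD^2/T$ with probability above $2/3$, using one sample per agent.*

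1. *With $\exp(O(d\log T))$ calls, $O(\log d\,\log^2T)$ agents suffice.*
2. *With at most $\exp(d/T^{108})$ calls, more than $T/8$ agents are necessary.*

At the upper end of the range of $T$, this separates $O(\log^3d)$ agents from $d^{\Omega(1)}$ agents. At the lower end, it identifies the number of calls needed with the agents of part 1 as $\exp(\tilde\Theta(d))$.

**Remark 1 (Comments on $M$).** With one sample per agent, the guarantee (2) for general $T$ requires $M\ge d^{\Omega(1)}$ or exponentially many calls. A polynomial dependence on $d$, like that in [2], is thus not an artifact of covering. We have not optimized the exponent, and we do not show that the dependence must be linear.

**Remark 2 (Comments on the losses).** Our losses are not convex-concave, and their gradients are not $L$-Lipschitz. The model of [1] allows both. The lower bounds do not cover losses with such additional structure.

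## V. Proofs of the Main Results

We begin with the lower bounds, in the normalization of Section III. The notation $O(\cdot)$ hides universal constants, and $R_0$ is taken sufficiently large. The number of copies is $W\le(U+1)^{2N}\le e^{R^2}$, and $k\ge2d/R$. Absolute values of vectors, and inequalities between them, are coordinate-wise.

Call the code *regular* if its copies are distinct and there is a vector $\beta\in\mathbb R^k$ with $\|\beta\|=O(R)$ such that, whenever $|A|=|A'|$,

$$|\langle w_A,w_{A'}\rangle-1|\le\rho,\qquad |w_A|\le\beta,\qquad |w_A-w_{A'}|\le\sqrt\rho\,\beta. \tag{5}$$

**Lemma 1.** *The code is regular with probability at least $0.98$.*

*Proof.* The copies are almost surely distinct. For $m\le2N$, we have $1-K(m)\le m\epsilon\le\rho/2$. Each inner product in (5) is an average of $k$ independent products of two standard Gaussians. By Bernstein's inequality, all of them are within $\rho/2$ of their means except with probability $2W^2e^{-\Omega(k\rho^2)}\le0.01$.

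Let $\beta$ be the smallest vector satisfying the last two conditions. Each of its coordinates is the largest absolute value of at most $2W^2$ Gaussians of variance at most $1/k$. Hence $\mathbb E\|\beta\|^2=O(\log W)=O(R^2)$, and Markov's inequality completes the proof. ∎

For a regular code and $|A|=j$, (5) gives

$$\|w_A-v_j\|\le3\sqrt\rho,\qquad |w_A-v_j|\le2\sqrt\rho\,\beta. \tag{6}$$

Moreover, the expression maximized in $\pi$ is within $4\rho$ of $\langle u',w_{A'}\rangle-\Lambda(\bar h(u)-\langle u,w_A\rangle)$. Since $8\rho/\Lambda=\eta$, every maximizing pair $(A,A')$ satisfies

$$\langle u,w_A\rangle\ge\bar h(u)-\eta,\qquad\text{and}\qquad|\pi(u,u')-h_l(u')|\le4\rho. \tag{7}$$

We next check that the losses are admissible.

**Lemma 2.** *For a regular code, Assumption 2 holds with noise level $O(R^{-2})$.*

This suffices, because the noise level allowed after normalization is $4\sigma/(LD)\ge4/R$.

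*Proof.* The functions $F_0(\cdot;\xi)$ are continuous and piecewise polynomial. Consider a point $z$ whose blocks have norm at most 2. Outside a null set, all the functions above are differentiable at $z$, and each $h_j(\pm z_j)$ has a unique maximizing set. These sets together contain at most $8N^2$ labels.

Suppose first that $\xi$ is not one of these labels. Then all gates equal 1 near $z$. By (6), $h_j(z_j)+h_j(-z_j)<2\gamma$, so locally at most one sign $\varsigma$ contributes for each block. Thus, for $j\ge1$, near $z$ we have

$$\Psi_j=\psi_j\hat a_{j+1}+\psi_{j+1}\hat a_j-\psi_j\psi_{j+1}.$$

Here $\hat a_j,\hat a_{j+1}$ are the corresponding proxies, with either sign used if none contributes. Differentiating gives

$$\nabla\Psi_j=\psi_j\nabla\hat a_{j+1}+\psi_{j+1}\nabla\hat a_j+(\hat a_{j+1}-\psi_{j+1})\nabla\psi_j+(\hat a_j-\psi_j)\nabla\psi_{j+1}.$$

By (6) and (7), both $\psi_i$ and $\hat a_i$ equal $a_i+O(\gamma)$ for $i\in\{j,j+1\}$. Also $|\nabla\psi_i|\le\beta$.

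The gradient of $\hat a_i$ in block $i$ is a copy of level $i$. Its gradient in the other block is $\Lambda$ times a difference of two copies of one level. So in each block, $\nabla\hat a_i$ differs from $\nabla a_i$ by $O(\Lambda\sqrt\rho)\beta=O(\gamma)\beta$. It follows that, in each block,

$$|\nabla\Psi_j-\nabla(a_ja_{j+1})|\le O(\gamma)\beta.$$

The same bound holds for $\Psi_0$ by (6).

For the remaining labels, the gates have gradients bounded by $2\beta/\eta$, so the error is $O(1/\eta)\beta$. Each block occurs in at most two of the $\Psi_j$. For uniform $\xi\in[U]$, the mean squared error of $\nabla F_0$ in coordinate $i$ of any block is therefore

$$O\Big(\gamma^2+\frac{N^2}{U\eta^2}\Big)\beta_i^2=O(\gamma^2)\beta_i^2.$$

The convolution leaves the affine map $\nabla f$ unchanged. By Jensen's inequality, the same bound holds for $\nabla F$ at every $z\in\mathcal Z$. Including the sample $\star$ multiplies it by at most $1/\delta$. Summing over all coordinates gives $O(N^2\gamma^2\|\beta\|^2)=O(R^{-4})$. ∎

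Now let $S\subseteq[U]$, with $|S|\le N$, be the set of labels drawn. Call a set $A$ and its copy *visible* if $A\subseteq S$, and *hidden* otherwise. The kernel (4) was chosen for the following key property.

**Lemma 3.** *Every hidden copy can be written as $w_A=\lambda_A\bar w_A+r_A$, where:*

- *$0\le\lambda_A\le1-\theta$;*
- *$\bar w_A$ is an average of visible copies of the same level, or $\bar w_A=0$ if there are none;*
- *$r_A$ is a centered Gaussian with covariance at most $I/k$, independent of the collection of visible copies.*

*Proof.* Let $j=|A|$. If $j>|S|$, take $\lambda_A=0$ and $r_A=w_A$. Otherwise, fix a visible $j$-set $A''$.

Consider any $B\subseteq S$ with $|B|<j$, and put $m=|A''\setminus B|\ge1$. Adding a uniformly random $u\in S\setminus B$ to $B$ lowers $m$ by one with probability $m/(|S|-|B|)$. By (4), $K(m-1)=K(m)(1+\epsilon/m)$. The two factors of $m$ cancel:

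$$\mathbb E_u\,K\big(|A''\setminus(B\cup\{u\})|\big)=\Big(1+\frac{\epsilon}{|S|-|B|}\Big)K(|A''\setminus B|).$$

Start from $B=A\cap S$ and add random elements of $S$ until a $j$-set $A'$ is reached. Since $A''\setminus(A\cap S)=A''\setminus A$, iterating this identity yields

$$K(|A''\setminus A|)=\lambda_A\,\mathbb E_{A'}K(|A''\setminus A'|),\qquad \lambda_A=\prod_{i=|A\cap S|}^{j-1}\Big(1+\frac\epsilon{|S|-i}\Big)^{-1}.$$

The factor $\lambda_A$ does not depend on $A''$. The product is nonempty, so $\lambda_A\le(1+\epsilon/N)^{-1}\le1-\theta$.

Put $\bar w_A=\mathbb E_{A'}w_{A'}$. The last display says that $r_A=w_A-\lambda_A\bar w_A$ is uncorrelated with every visible copy of level $j$. It is also uncorrelated with the other levels. Joint Gaussianity gives independence. As $r_A$ is the residual of an orthogonal projection, its covariance is at most that of $w_A$. ∎

Call $u\in\mathbb R^k$ *$\tau$-blind* if $|\langle u,r_A\rangle|\le\tau$ for every hidden $A$. Lemma 3 yields the **maximum principle**: if $u$ is $\eta$-blind and $h_j(u)\ge\gamma$, then every hidden $j$-set $A$ satisfies

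$$\langle u,w_A\rangle\le(1-\theta)h_j(u)+\eta\le h_j(u)-3\eta. \tag{8}$$

For $\xi\in S$, define $F_0^S$ and $F^S$ like $F_0$ and $F$, but with all maxima restricted to visible sets. A term $\Gamma_{j,l}$ or $\psi_j$ that would involve an empty maximum is set to zero. These functions depend on the code only through the visible copies.

The next lemma gives exact agreement between $F$ and $F^S$. Exactness is what prevents information from accumulating over many calls.

**Lemma 4.** *Suppose the code is regular and all visible copies are $\eta/8$-blind. If $\xi\in S$ and all blocks of $z\in\mathcal Z$ are $\eta/4$-blind, then $F(\cdot;\xi)=F^S(\cdot;\xi)$ in a neighborhood of $z$.*

*Proof.* We have $\|r_A\|\le3$. Hence every point within $\eta/12$ of $z$ has blocks that are $\eta/2$-blind and of norm at most 2. The convolution has radius $\eta/20$, so it suffices to prove that $F_0=F_0^S$ at such points. Let $u,u'$ be two adjacent blocks, up to sign.

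By (8), restriction does not change $(h_j(u)-\gamma)_+$. This handles $\psi_j$, and also $\Gamma_{j,l}$ when $h_j(u)\le\gamma$. Assume now that $h_j(u)>\gamma$.

If $\chi(u)=0$, the restricted gate also vanishes, because restriction preserves $h_j(u)$ and can only lower $\bar h(u)$.

If $\chi(u)>0$, then $\bar h(u)>h_j(u)-\eta$. By (8), $\bar h(u)$ is attained at a visible set, so $\bar h$ and $\chi$ are unchanged. Let $(A,A')$ attain the maximum in $\pi$. By (7), $\langle u,w_A\rangle>h_j(u)-2\eta$, so $A$ is visible. Since $\xi\in S$, the set $A^\to$ is visible too.

The vector $u''=u'+4w_{A^\to}$ is therefore $\eta$-blind, and

$$h_l(u'')\ge4\|w_{A^\to}\|^2-2\|w_{A^\to}\|\ge1.$$

The set $A'$ attains $h_l(u'')$, so (8) shows that $A'$ is visible. Hence $\pi$ is unchanged as well. ∎

We can now show that a protocol gains no useful information about the levels beyond $N$.

**Lemma 5.** *Fix $a_0$, $\mu$, real numbers $(c_j)_{N<j\le2N}$, and a protocol as in Theorem 1. There is a regular code for which, with probability at least $1/3$,*

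$$\sum_{j>N}c_j\langle\hat z_j,v_j\rangle\le0. \tag{9}$$

*Proof.* Draw the code at random. Generate the samples by drawing $N$ uniform labels, which form the set $S$, and replacing each by $\star$ independently with probability $\delta$. With probability at least $0.95$, nothing is replaced.

Consider a simulated run that uses the original labels and answers calls with $F^S$. Condition on the labels, the protocol's coins and the visible copies. This fixes all simulated queries and the simulated output.

For a fixed $u$ with $\|u\|^2\le2$, Lemma 3 gives

$$\mathbb P(u\text{ is not }\eta/8\text{-blind})\le2W\exp(-k\eta^2/256)\le2W\exp\big(-dR^{-53}/2048\big).$$

Apply this to the at most $2NQ$ query blocks and to the visible copies of squared norm at most 2. We have $\log Q\le dR^{-54}$, $\log W\le R^2$ and $dR^{-53}\ge R^7$. So all these vectors are $\eta/8$-blind with probability at least $0.99$.

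The levels $j>N$ contain no visible set. They are independent of the simulated output, and their joint law is invariant under negation. Hence the simulated output satisfies (9) with probability at least $1/2$.

All these events and regularity hold together with probability at least $0.5-0.05-0.01-0.02>1/3$. In that case, Lemma 4 and induction over the calls show that the real run coincides with the simulated run. Averaging over the code gives the claim. ∎

**Proof of Theorem 1.** Take $\mu=0$ and $a_0=N^{-1/2}$. Then $\|\nabla_xf\|\le2$ and $\|\nabla_yf\|\le3$, so $\|\nabla f\|\le4=LD$.

By Lemmas 2 and 5, there is an admissible instance on which the output has $a_{2N}\le0$ with probability at least $1/3$. On this event, the Cauchy-Schwarz inequality gives

$$\max_yf(\hat x,y)=\Big(\sum_{i=1}^N(a_{2i}-a_{2i-2})^2\Big)^{1/2}\ge\frac{a_0-a_{2N}}{\sqrt N}\ge\frac1N.$$

The point $x$ with blocks $a_0v_{2i}$ is feasible and has $f(x,\cdot)\equiv0$. Thus $\phi(\hat z)\ge1/N$. Rescaling multiplies this by $LD^2/8$. ∎

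**Proof of Theorem 2.** After normalization, $\mu=2/\kappa$. Define $\omega$ by $2\sinh(\omega/2)=\mu$, so that $\omega\le2/\kappa\le2$. Put

$$p_i=c\cosh\big(\omega(N+\tfrac12-i)\big),\qquad q_i=-c\sinh\big(\omega(N+1-i)\big),$$

where $c>0$ is chosen so that $\sum_{i=1}^Np_i^2=1/9$. Let $a_0=p_0\le e^\omega p_1<3$.

These sequences satisfy
$$\mu q_i=p_i-p_{i-1},\qquad \mu p_i=q_{i+1}-q_i,\qquad q_{N+1}=0,$$
which are the stationarity equations of (3). Also $|q_i|\le e^{\omega/2}p_i\le3p_i$. The saddle point is therefore feasible, with blocks $z^*_{2i}=p_iv_{2i}$ and $z^*_{2i-1}=q_iv_{2i-1}$.

Apply Lemma 5 with $c_{2i}=p_i$ and with zero coefficients at odd levels. On the event (9), expanding the squares gives

$$\|\hat z-z^*\|^2\ge\sum_{i>N/2}\|\hat z_{2i}-p_iv_{2i}\|^2\ge\sum_{i>N/2}p_i^2.$$

The sequence $p_1,\dots,p_N$ decreases, and $p_{i+1}\ge e^{-\omega}p_i$. So the last sum is at least

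$$e^{-\omega N}\sum_{i=1}^{\lceil N/2\rceil}p_i^2\ge\frac{e^{-2N/\kappa}}{18}.$$

Rescaling multiplies this by $D^2/4$. ∎

We turn to Theorem 3, dropping the normalization and the notation of Section III. The protocol keeps a list of candidate points and uses each new batch of samples to halve the logarithm of its length. Its standard ingredients are the median of means in a metric space [17], exponential weights [18], and recursive regularization [19], [20].

Let $G=[\nabla_xf;-\nabla_yf]$, which is monotone. For a large constant $C_1$, set

$$I=\lceil\log_2(2d)\rceil,\qquad P=\lceil\log_2(4T)\rceil,\qquad g=8\lceil C_1\log(TI)\rceil,$$
$$b=\Big\lfloor\min\Big\{\frac1{16\alpha},\frac{M}{(I+1)Pg}\Big\}\Big\rfloor\ge1,\qquad \Delta=\frac{17\sigma}{\sqrt b}+\frac{LD}{TI^2P},$$
$$\Theta=(140I)^2\Delta,\qquad B=LD+2P\Theta.$$

The server forms $(I+1)P$ disjoint *committees* uniformly at random, each consisting of $g$ groups of $b$ agents. A committee draws its samples when it is first used.

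To estimate $G(z)$, the server averages the replies within each group. It returns the group average $\hat G(z)$ that is the center of the smallest ball containing more than half of the averages.

Any $g/4$ specified groups all contain Byzantine agents with probability at most $(\alpha b)^{g/4}$. So a committee has $g/4$ or more such groups with probability at most $(4e\alpha b)^{g/4}\le e^{-g/11}$. We condition on an assignment in which no committee does.

**Lemma 6.** *For each committee there is a function $\mathcal E$, depending only on its honest samples, such that $\|\hat G(z)-G(z)\|\le\mathcal E(z)$ whatever the Byzantine agents send. For any probability measure $\nu$ on $\mathcal Z$ chosen independently of those samples,*

$$\mathbb P\Big(\int\mathcal E^2\,d\nu>9\Delta^2\Big)\le2e^{-g/4}.$$

*Proof.* Let $t$ be the smallest radius around $G(z)$ that contains the averages of more than $g/2$ fully honest groups. The selected ball has radius at most $2t$ and contains one of these averages. We may therefore take $\mathcal E(z)=3t$.

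An honest average has total variance at most $2\sigma^2/b$. Chebyshev's inequality and a union bound over sets of $g/4$ groups give, for $u\ge1$,

$$\mathbb P(\mathcal E(z)^2>u\Delta^2)\le2^g\Big(\frac{18\sigma^2}{bu\Delta^2}\Big)^{g/4}\le u^{-g/4}.$$

Hence $\mathbb E(\mathcal E(z)^2/\Delta^2)^{g/8}\le2$. Jensen's and Markov's inequalities bound the stated probability by $2\cdot9^{-g/8}\le2e^{-g/4}$. ∎

Recall that $z^\circ\in\mathcal K$ *solves* $(V,\mathcal K)$ if $\langle V(z^\circ),z^\circ-w\rangle\le0$ for all $w\in\mathcal K$.

**Lemma 7.** *Let $\mathcal K\subseteq\mathcal Z$ be convex, compact and contained in a ball with center $c$ and radius $r$. Let $V$ be $G$ plus a known affine map. Suppose that on $\mathcal K$, $\|V\|\le B$ and $V$ is $\lambda$-strongly monotone with $\lambda=\Theta/r$. Using $I+1$ new committees, the server finds a point of $\mathcal K$ within $r/2$ of the solution $z^\circ$ of $(V,\mathcal K)$, except with probability $O(Ie^{-g/8})$.*

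*Proof.* Put $\varepsilon=100r\Delta$, and let $\hat V$ be $V$ with $G$ replaced by $\hat G$. Call a point $a$ of a convex set $\mathcal C\subseteq\mathcal K$ *good for* $\mathcal C$ if

$$\langle V(w),a-w\rangle+\lambda\|a-w\|^2\le\varepsilon\quad\text{for all }w\in\mathcal C. \tag{10}$$

Two points that are good for the same set are within $2\sqrt{\varepsilon/\lambda}$ of each other. To see this, add their inequalities with $w$ equal to their midpoint.

*Initial list.* Let $H_i=2^{I-i}g/8$. By a volume bound, $\mathcal K$ has an $\varepsilon/(5B)$-net $\mathcal N_0\subseteq\mathcal K$ of size at most $(1+B/(10\Delta))^{2d}\le e^{H_0}$. The left side of (10) is nonpositive at $a=z^\circ$ and is $5B$-Lipschitz in $a$. So both $z^\circ$ and some point of $\mathcal N_0$ are good for $\mathcal K$.

*Shortening a list.* Suppose $|\mathcal N_i|\le e^H$, where $H=H_i$ and $i<I$. Set
$$n=\lceil100B^2r^2H/\varepsilon^2\rceil,\qquad \tau=\frac{\sqrt{H/n}}{Br}.$$
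A *run* consists of $n$ steps. At step $t$, the point $z_t$ is the mean of $a\in\mathcal N_i$ under weights proportional to $\exp(-\tau\sum_{t'<t}\langle\ell_{t'},a\rangle)$. Then $\ell_t=\hat V(z_t)+B\zeta_t$, where $\zeta_t$ is a fresh standard Gaussian vector. The run outputs the average $\bar z$ of the $z_t$.

The server performs $\lfloor e^{H/2}\rfloor$ successive runs with one new committee. Their outputs form $\mathcal N_{i+1}\subseteq\operatorname{conv}\mathcal N_i$. We claim that, with high probability, one of them is good for $\operatorname{conv}\mathcal N_i$.

First consider an ideal run, which uses $V$ in place of $\hat V$. By Hoeffding's lemma and the Gaussian moment generating function, each step multiplies the expectation of
$$\sum_{a\in\mathcal N_i}\exp\Big(\tau\sum_t\langle\ell_t,z_t-a\rangle\Big)$$
by at most $\exp(\frac52\tau^2B^2r^2)$. Hence

$$\mathbb E\max_a\sum_t\langle\ell_t,z_t-a\rangle\le\tfrac72Br\sqrt{Hn}.$$

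The sum $\sum_t\langle\zeta_t,z_t-c\rangle$ has mean zero, and $\mathbb E\max_a\langle\sum_t\zeta_t,a-c\rangle\le r\sqrt{2Hn}$. Therefore

$$\mathbb E\max_{w\in\operatorname{conv}\mathcal N_i}\frac1n\sum_t\langle V(z_t),z_t-w\rangle\le5Br\sqrt{H/n}\le\frac\varepsilon2.$$

By strong monotonicity, the expression being maximized is at least $\langle V(w),\bar z-w\rangle+\lambda\|\bar z-w\|^2$. Taking $w=\bar z$ shows that the maximum is nonnegative. By Markov's inequality, the ideal output is good with probability at least $1/2$.

The law of the ideal run is independent of the new committee's samples. Apply Lemma 6 with $\nu$ equal to the average law of the ideal iterates, and fix samples for which $\int\mathcal E^2d\nu\le9\Delta^2$.

Condition on the adversary's coins and on all earlier runs. In both the ideal and the real run, $\ell_t$ given its past is Gaussian with standard deviation $B$ in every direction. For the same past, the two means differ by at most $\mathcal E(z_t)$. The chain rule gives

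$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{9n\Delta^2}{2B^2}\le\frac H8.$$

Let $p$ be the probability that the real output is good. The data processing inequality gives $\frac12\log(1/p)-\log2\le H/8$, so $p\ge e^{-H/4}/4$. All runs fail with probability at most $\exp(-\lfloor e^{H/2}\rfloor e^{-H/4}/4)\le e^{-g/8}$. This proves the claim.

*Final selection.* The convex hulls of the lists are nested. So the good points of $\mathcal N_i$ and $\mathcal N_{i+1}$ are both good for $\operatorname{conv}\mathcal N_i$. It follows that $\mathcal N_I$ contains a point $a^\circ$ that is good for $\operatorname{conv}\mathcal N_I$ and satisfies

$$\|a^\circ-z^\circ\|\le2(I+1)\sqrt{\varepsilon/\lambda}.$$

The last committee evaluates the midpoint of each pair in $\mathcal N_I$. Say that $a$ *beats* $a'$ if $\langle\hat V(\frac{a+a'}2),a-a'\rangle<0$. The server outputs a point minimizing the largest distance to a point that beats it, taken to be zero if there is none.

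Since $|\mathcal N_I|\le e^{g/8}$, Lemma 6 shows that all estimates for pairs involving $a^\circ$ have error at most $3\Delta$, except with probability $2e^{-g/8}$. Then (10) gives

$$\big\langle\hat V\big(\tfrac{a^\circ+a'}2\big),a^\circ-a'\big\rangle\le2\varepsilon+6r\Delta-\tfrac\lambda2\|a^\circ-a'\|^2.$$

So $a^\circ$ beats, and is not beaten by, every point farther than $3\sqrt{\varepsilon/\lambda}$ from it. The output is therefore within that distance of $a^\circ$. Its distance to $z^\circ$ is at most $(2I+5)\sqrt{\varepsilon/\lambda}\le r/2$. ∎

**Proof of Theorem 3.** Choose any $c_0\in\mathcal Z$. For $0\le t\le P$, let

$$r_t=2^{1-t}D,\qquad V_t(z)=G(z)+\sum_{i\le t}\frac\Theta{r_i}(z-c_i),\qquad \mathcal K_t=\{z\in\mathcal Z:\|z-c_t\|\le r_t\}.$$

Here $c_{t+1}$ is the output of Lemma 7 for $(V_t,\mathcal K_t)$. For $z\in\mathcal K_t$ and $i\le t<P$, we have $\|z-c_i\|\le2r_i$. Thus $\|V_t-G\|\le2P\Theta$ on $\mathcal K_t$, and the lemma applies. Including the committee assignment, the total failure probability is $O(IPe^{-g/11})\le1/T$.

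Let $z_t^\circ$ solve $(V_t,\mathcal Z)$. We show by induction that $z_t^\circ\in\mathcal K_t$, which is clear for $t=0$. If it holds for $t$, then $z_t^\circ$ also solves $(V_t,\mathcal K_t)$, so $\|c_{t+1}-z_t^\circ\|\le r_{t+1}$. The defining inequalities of $z_t^\circ$ and $z_{t+1}^\circ$, with the monotonicity of $V_t$, give

$$\langle z_{t+1}^\circ-c_{t+1},\,z_{t+1}^\circ-z_t^\circ\rangle\le0.$$

Hence $\|z_{t+1}^\circ-c_{t+1}\|\le\|z_t^\circ-c_{t+1}\|\le r_{t+1}$.

The server outputs $\hat z=c_P$, which is within $D/(2T)$ of $z_{P-1}^\circ$. By convexity-concavity,

$$\phi(z_{P-1}^\circ)\le\max_{w\in\mathcal Z}\langle G(z_{P-1}^\circ),z_{P-1}^\circ-w\rangle\le4P\Theta D.$$

Since $\phi$ is $2LD$-Lipschitz, $\phi(\hat z)\le4P\Theta D+LD^2/T$. Substituting $\Theta$, $\Delta$ and $1/b=O(\alpha+M_0/M)$ gives the stated bound. Each agent draws at most one sample and makes $e^{O(H_0)}=e^{O(dg)}$ calls. ∎

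**Proof of Corollary 1.** For part 1, apply Theorem 3 with $T^2$ in place of $T$ and $M=\lceil M_0\rceil$. The gap is $O(LD^2\log^2d\,\log T/T^2)$, which is below $LD^2/T$ for large $d$. For part 2, if $M\le T/8$, apply Theorem 1 with $R=T^2$. ∎

## VI. Conclusion

We asked whether the guarantees of robust distributed extra-gradient survive when agents reuse their samples. With exponentially many gradient evaluations, the convex-concave guarantee does, up to logarithmic factors, even with one sample per agent. With subexponentially many evaluations and polynomially large dimension, each sample is worth only a constant number of extra-gradient steps, both for convex-concave and for SC-SC games. It remains open to find the exact power of $d$ at which efficient reuse becomes possible, and to decide whether the gap persists when every individual loss is $O(L)$-smooth.
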